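# Time-Bridge Estimators of Integrated Variance under Jumps of Infinite Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the occurrence time of the high is worth when the log-price jumps. Suppose that only the summability of the $r$-th powers of the jumps is known. Then $n$ equally spaced prices cannot determine the integrated variance with error $n^{-1/2}$ for any $r>1$. We show that the highs and lows of the bridges do not remove this barrier, but that one occurrence time per step does. From the close, the high of the bridge and its time, the minimax error is $n^{-\min\{1/2,\,(4-2r)/(4-r)\}+o(1)}$. Adding the low and its time leaves this exponent unchanged. For $r<4/3$, an explicit estimator is asymptotically normal and attains the Cramér–Rao bound of the same record in the model without jumps. For the high of the original process and its time, the critical index is $3/2$.

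## 1 Introduction

Saichev and Sornette (2011) proposed to store, for each of $n$ time-steps, the high and low of the bridge of the log-price together with their occurrence times. For continuous prices the times bring a modest gain. Their best high-low-close spot estimator has variance $0.1794$, and the time of the last extremum lowers it to $0.1710$. They left the treatment of jumps open.

With jumps, the rate of convergence itself is at stake. Jacod and Reiß (2014, Theorems 3.1 and 3.3) considered Lévy processes whose Lévy measure has a bounded integral of $|x|^r\wedge1$. For $1<r<2$, the minimax error from $n$ equally spaced prices is $(n\ln n)^{-(2-r)/2}$. Jacod and Todorov (2014) recovered the error $n^{-1/2}$ by assuming that the small jumps are stable-like. Klößner (2008) and Christensen and Podolskij (2012) built jump-robust estimators from highs and lows. We know of no earlier work on whether occurrence times can change the rate.

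They can, with no assumption on the shape of the jump distribution. Write the minimax error as $n^{-\beta+o(1)}$. For $1<r<2$ the results are as follows.

| Record kept in each step | Exponent $\beta$ |
|---|---|
| close (Jacod and Reiß) | $(2-r)/2$ |
| close, high and low of the bridge | at most $(2-r)/(3-r)<1/2$ |
| close, high of the bridge and its time, with or without the low and its time | exactly $\min\{1/2,\ (4-2r)/(4-r)\}$ |
| close, ordinary high and its time, with or without the low and its time | $1/2$ if $r<3/2$, less than $1/2$ if $r>3/2$ |

The reason is that a high of size $h$, reached in a time much shorter than $h^2$, must be due to a jump of size close to $h$. This holds even when $h$ is far below the diffusive movement over one step. Only a small fraction of the jumps is exposed in this way, but the fraction can be computed. Weighting each exposed jump by its inverse cancels the bias caused by the hidden ones.

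Section 2 sets up the model. Section 3 constructs the estimator, and Section 4 proves the lower bounds. Section 5 treats the ordinary high, and Section 6 lists what remains open. Appendix A expands the probability density function (pdf) of the record. Appendices B and C compare the processes used in the lower bounds.

## 2 Time-high records in the presence of jumps

### 2.1 Basic definitions

Fix $1\le r<2$ and $A\ge2$, and divide $(0,1]$ into $n$ equal steps. Like Saichev and Sornette, we freeze the parameters within each step.

**Assumption 1.** The log-price $X$ has independent increments. On step $i$ it is a Lévy process with drift $b_i$ (jumps truncated at 1), Gaussian variance $\sigma_i^2$ and Lévy measure $\Pi_i$, where
$$|b_i|+\int(|x|^r\wedge1)\,\Pi_i(dx)\le A,\qquad A^{-1}\le\sigma_i^2\le A,\qquad|\sigma_i^2-\sigma_j^2|\le A\sqrt{|i-j|/n}.$$

The integrated variance is $D=n^{-1}\sum_i\sigma_i^2$. The drifts and Lévy measures may change arbitrarily from step to step.

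**Definition 1.** The *canonical process* of step $i$ is
$$Z(t)=\sqrt n\,\big[X\big(\tfrac{i-1+t}{n}\big)-X\big(\tfrac{i-1}{n}\big)\big],\qquad 0\le t\le1.$$
Its close is $C=Z(1)$ and its bridge is $Y(t)=Z(t)-tC$. Let $H,L$ be the high and low of $Y$, and $t_H,t_L$ their almost surely unique times. We call $(t_H,H,C)$ the *time-high record*, $(t_H,t_L,H,L,C)$ the *full record*, and $(H,L,C)$ the *untimed record*.

**Definition 2.** The *minimax error* of a record is
$$\mathcal E_n=\inf_{\hat D}\sup_X\big(\mathrm E(\hat D-D)^2\big)^{1/2},$$
where $\hat D$ is a function of the $n$ records and $X$ satisfies Assumption 1.

We put
$$\lambda=\ln n,\qquad\alpha=n^{r/2-1},\qquad\gamma=\frac{4-2r}{4-r}.$$
We write $U\lesssim V$ for $U\le KV$, and $U\preceq V$ for $U\le K\lambda^KV$, where $n$ is large and $K$ depends neither on $n$ nor on the process. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$.

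The Lévy measure $\nu$ of $Z$, and its drift $b^{(s)}$ for truncation at $s\le1$, satisfy
$$\int(|\xi|^r\wedge n^{r/2})\,\nu(d\xi)\le A\alpha,\qquad|b^{(s)}|\le2A\alpha s^{1-r}.\tag{1}$$

### 2.2 Response to a single jump

Let $W$ be a standard Wiener process, $g_t$ the pdf of $W(t)$, and $f_t(h)=hg_t(h)/t$. Add to $W$ one jump $\xi$ at a uniformly distributed time. Appendix A shows that the time-high record then has pdf $\varphi_\xi(t,h,c)=g_1(c-\xi)\psi_\xi(t,h)$, where
$$\psi_\xi(t,h)=\frac{2\,[J_t(h,\xi)f_{1-t}(h)+f_t(h)J_{1-t}(h,-\xi)]}{g_1(\xi)},\qquad J_t(h,\xi)=\int_0^hg_t(|z-\xi|+h-z)\,dz.\tag{2}$$
Let $\bar\Phi$ be the standard Gaussian tail and $\omega(z)=z^+g_1(z)+\frac12\bar\Phi(|z|)$, so that $\int\omega=2/\sqrt{2\pi}$. For $\xi\ge0$,
$$J_t(h,\xi)=\omega\Big(\frac{h-\xi}{\sqrt t}\Big)-\frac12\bar\Phi\Big(\frac{h+\xi}{\sqrt t}\Big),\qquad J_t(h,-\xi)=h\,g_t(h+\xi).\tag{3}$$

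At $\xi=0$, (2) reduces to the pdf derived by Saichev and Sornette. It shows that, for $Z=\sigma W$, the statistic
$$S=\frac{H^2}{t_H(1-t_H)}+C^2$$
is sufficient and has law $\sigma^2\chi_4^2$. Thus $S/4$ attains the Cramér–Rao bound $\sigma^4/2$ of the time-high record.

**Definition 3.** The *response* of a function $F(t,h,c)$ is
$$\mathcal M_F(\xi;\sigma)=\int F(t,\sigma h,\sigma c)\,\varphi_{\xi/\sigma}(t,h,c)\,dt\,dh\,dc.$$
We call $F$ *symmetric* if $F(1-t,h,-c)=F(t,h,c)$. The response is then even in $\xi$.

## 3 Jump-corrected time-high bridge estimator

### 3.1 Construction

Fix an integer $m\ge1$ and put
$$\eta=n^{-1/m},\qquad\varepsilon=n^{-r/(8-2r)},\qquad\text{so that}\quad\alpha\varepsilon^{2-r}=n^{-\gamma},\quad\alpha\varepsilon^{-r}=n^{1-2\gamma}.\tag{4}$$
Let $\chi$ be smooth, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Let $w$ be bounded and supported in $[1,2]$, with $\int w=1$ and $\int s^jw(s)\,ds=0$ for $1\le j<m$.

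For a trial variance $v\in[1/A,A]$, define
$$B_v=(S/4-v)\,\chi(S/\lambda^2),\qquad G_v(\xi)=\mathcal M_{B_v}(\xi;\sqrt v),\qquad\Gamma_v(h)=G_v(h)\Big[1-\chi\Big(\frac h\varepsilon\Big)\Big]\chi\Big(\frac h{2\lambda}\Big).$$
Thus $G_v(\xi)$ is the bias caused by one jump $\xi$. The correction is
$$R_v=\mathbf 1_{|c|\le3\lambda}\,[R_v^0(t,h)+R_v^0(1-t,h)],\qquad R_v^0(t,h)=\frac{\sqrt{2\pi v}}8\,\frac{\Gamma_v(h)}{\eta\,t\,h^2}\,w\Big(\frac{\sqrt t}{\eta h}\Big).\tag{5}$$
It vanishes unless the high occurs within time $4\eta^2h^2$ of an end of the step.

Choose $v_i\in[1/A,A]$ so that $e^{-v_i/2}$ is closest to the mean of $\cos C$ over the $\lceil\sqrt n\rceil$ preceding steps. Take $v_i=1$ if there are too few such steps. The estimator is
$$\hat D=\frac1n\sum_{i=1}^n\big(v_i+B_{v_i}-R_{v_i}\big),\tag{6}$$
where the $i$-th term is evaluated on the time-high record of step $i$.

### 3.2 Cancellation of the jump bias

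**Lemma 3.1.** *Let $v,\sigma^2\in[1/A,A]$. For $\xi=0$ and for $|\xi|\ge2\varepsilon$,*
$$|\mathcal M_{B_v-R_v}(\xi;\sigma)-(\sigma^2-v)|\preceq|\sigma^2-v|\,(|\xi|^r\wedge1)+n^{-1}.$$

***Proof.*** By symmetry we take $\xi\ge0$.

*Size of the response of $B_v$.* Up to a negligible term, $\mathcal M_{B_v}(0;\sigma)=\sigma^2-v$. Put $\Delta(\xi,\sigma)=\mathcal M_{B_v}(\xi;\sigma)-\mathcal M_{B_v}(0;\sigma)$. Lemma A.2 gives $|\Delta|\preceq\xi^2\ln(e/\xi)$ for $\xi\le1$. Hence
$$|G_v(\xi)|\preceq\xi^2\wedge1\qquad(\xi\ge\varepsilon).\tag{7}$$
Moreover, $G_v(\xi)$ is negligible for $\xi\ge2\lambda$, because $B_v$ vanishes for $|c|>\sqrt2\lambda$.

*Smoothness.* For $\xi>0$ and $u=\xi/\sigma$,
$$\mathcal M_{B_v}(\xi;\sigma)=\int B_v(t,\xi h,\xi+\sigma c)\,g_1(c)\,u\psi_u(t,uh)\,dt\,dh\,dc.$$
By (2), $u\psi_u(t,uh)$ is a mixture of functions $u^3e^{-Qu^2/2}$ with positive weights that do not depend on $u$. Here, for some $0<z<h$ and $t'\in\{t,1-t\}$,
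$$Q=\frac{(|z\mp1|+h-z)^2}{t'}+\frac{h^2}{1-t'}-1\ \ge\ (|z\mp1|+2h-z)^2-1\ \ge\ 0.$$
The derivative $(u\partial_u)^j$ of such a function is bounded by a constant times its value at $u/2$. Since $\psi_{u/2}$ is a pdf, all these derivatives of the mixture have bounded integrals. The derivatives of $B_v$ under $h\partial_h$ and $\partial_c$ are $\preceq1$. Therefore, for each $j$,
$$|\partial_\sigma^j\Delta|\preceq1\ \text{ for all }\xi,\qquad|(h\partial_h)^j\Gamma_v(h)|\preceq1.\tag{8}$$

For $\xi\le1$, the Landau–Kolmogorov inequality on the interval of values of $\sigma$ gives $|\partial_\sigma\Delta|\preceq(\xi^2\ln(e/\xi))^{1-1/j}$. Taking $j$ large, we obtain for all $\xi$
$$|\mathcal M_{B_v}(\xi;\sigma)-(\sigma^2-v)-G_v(\xi)|\preceq|\sigma^2-v|(\xi^r\wedge1)+n^{-1}.\tag{9}$$

*Response of $R_v$.* The function $R_v$ is bounded by a power of $n$. For $\xi>4\lambda$, the cutoff in $c$ makes its response negligible. Let $\xi\le4\lambda$, so that $1/g_1(\xi/\sigma)\le e^{K\lambda^2}$.

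On the support of $R^0_v(t,h)$ we have $h/\sqrt t\ge1/(2\eta)$. By (2) and (3), every contribution is therefore negligible except the product of $R_v^0(t,h)$ with the term containing $\omega$. For $\xi=0$ this one is negligible too.

For $\xi\ge2\varepsilon$, change variables to $s=\sqrt t/(\eta h)$ and $z=(h-\xi)/(\sigma\sqrt t)$. The region $|z|>\lambda^2$ contributes a negligible amount. What remains is $\Pr\{|\xi+\sigma W(1)|\le3\lambda\}$ times
$$\frac{\sqrt{2\pi v}}{2\sigma}\int_{|z|\le\lambda^2}\omega(z)\int w(s)\,\Psi(\eta s)\,ds\,dz,$$
where
$$\Psi(\zeta)=\frac{\Gamma_v(h)\,(1-t)^{-3/2}}{1-\sigma\zeta z}\exp\Big(\frac{\xi^2}{2\sigma^2}-\frac{h^2}{2\sigma^2(1-t)}\Big),\qquad h=\frac\xi{1-\sigma\zeta z},\quad t=\zeta^2h^2.$$
We have $\Psi(0)=\Gamma_v(\xi)$, and (8) gives $|\Psi^{(m)}|\preceq1$ on $[0,2\eta]$. The moments of $w$ remove the Taylor terms of orders $1,\dots,m-1$. Since $\eta^m=1/n$, and $\Gamma_v=G_v$ on $[2\varepsilon,2\lambda]$, it follows that
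$$\big|\mathcal M_{R_v}(\xi;\sigma)-(\sqrt v/\sigma)\,G_v(\xi)\big|\preceq n^{-1}.$$
Together with (7) and (9), this proves the lemma. ∎

### 3.3 Rate and efficiency

**Theorem 3.2.** *Under Assumption 1,*
$$\big(\mathrm E(\hat D-D)^2\big)^{1/2}\preceq n^{-1/2}+n^{-\gamma+3/m}.$$
*If $r<4/3$ and $3/m<\gamma-1/2$, then along every sequence of processes satisfying Assumption 1,*
$$\frac{\sqrt n\,(\hat D-D)}{\big(\frac1{2n}\sum_i\sigma_i^4\big)^{1/2}}\Longrightarrow\mathcal N(0,1).\tag{10}$$

***Proof.*** Fix one step and one value of $v$. The support of $R^0_v$ is covered by $O(\lambda)$ boxes
$$h_0\le h\le2h_0,\qquad t\le T=16\eta^2h_0^2,\qquad\varepsilon\le h_0\le4\lambda.$$
On each box, $|R_v^0|\preceq\eta^{-3}h_0^{-2}$ by (7).

*Bias.* If $U_\pm$ have orders $\theta_\pm$ in the sense of (A.1), the integral of $|U_+(t,h)U_-(1-t,h)|$ over a box is $\preceq\theta_+\theta_-\eta h_0^2$. So Lemma A.2 applies to $B_v-R_v$ with $N=\eta^{-2}$. We use its second assertion for $|\xi|<2\varepsilon$, and Lemma 3.1 for the other jumps. By (1), (4) and $\alpha^2\le n^{-\gamma}$,
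$$|\mathrm E(v+B_v-R_v)-\sigma^2|\preceq\eta^{-2}(\alpha\varepsilon^{2-r}+\alpha^2)+\frac{\alpha\varepsilon^{-r}}n+\alpha|v-\sigma^2|\preceq\eta^{-2}n^{-\gamma}+\alpha|v-\sigma^2|.\tag{11}$$

*Variance.* After rescaling to $\sigma=1$, Lemma A.1 gives the pdf of the record as $2u_+(t,h)u_-(1-t,h)$. On a box, $u_-\preceq h_0$ and the Gaussian part $k_+$ of $u_+$ is negligible. Also $\|u_+-k_+\|_T\preceq\alpha T^{(3-r)/2}$. The box, restricted to $|c|\le3\lambda$, thus has probability $\preceq\alpha h_0^{4-r}$. Hence
$$\mathrm ER_v^2\preceq\eta^{-6}\alpha\varepsilon^{-r}=\eta^{-6}n^{1-2\gamma}.\tag{12}$$
We have $|B_v|\preceq1$. On the support of $B_v$, the pdf differs from the Gaussian one by $\preceq\alpha$ in $L^1$. Thus $\mathrm{Var}\,B_v=\sigma^4/2+o(1)$ uniformly.

*Summation.* Lemma A.1 gives $\mathrm E\cos C=e^{-\sigma_i^2/2}+O(\alpha)$ on step $i$. So the average over $i$ of the $L^2$ norms of $v_i-\sigma_i^2$ is $\lesssim\alpha+n^{-1/4}$. Also $\alpha n^{-1/4}\le n^{-\gamma}$, since this is equivalent to $2r^2-5r+4\ge0$.

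Each $v_i$ is independent of step $i$. Hence $\hat D-D$ is an average of martingale differences plus an average of conditional biases, and (11) and (12) give the first claim.

If $3/m<\gamma-1/2$, the biases and the centered terms $R_{v_i}$ contribute $o(n^{-1/2})$ in $L^2$. The martingale central limit theorem, applied to the centered terms $B_{v_i}$, gives (10). ∎

**Remark 1.** In (10), $\sigma_i^4$ may be replaced by $v_i^2$. For constant $\sigma$ the limiting variance is $\sigma^4/2$. So, for $r<4/3$, unknown jumps cost the time-high record nothing to first order.

## 4 Lower bounds

We use the *test processes* $Z^{a,\varepsilon}$, equal to $\sqrt{1-a}\,W$ plus independent jumps $\pm\varepsilon$, each at rate $a/(2\varepsilon^2)$. Here $a$ and $\varepsilon$ are free parameters lying between two fixed negative powers of $n$, with $a\le\alpha\varepsilon^{2-r}$. Then $Z^{a,\varepsilon}$ is the canonical process of a Lévy process that satisfies Assumption 1, with $D=1-a$.

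**Theorem 4.1.** *For both the time-high record and the full record,*
$$\mathcal E_n=n^{-\min\{1/2,\gamma\}+o(1)}.$$
*For the untimed record and $r>1$, we have $n^{-(2-r)/(3-r)}\preceq\mathcal E_n$. The lower bounds already hold over Lévy processes.*

***Proof.*** The upper bound follows from Theorem 3.2, since $m$ is arbitrary.

For the lower bounds we use Le Cam's two-point argument. Suppose the laws of one record under two processes have total variation distance, or squared Hellinger distance, $o(1/n)$. Then every estimator errs by at least half the difference of the two values of $D$, with probability at least $1/2-o(1)$, under one of them. Lemma C.1 supplies the distances. Below, $K$ is a sufficiently large constant.

The full records of $Z^{a,\varepsilon}$ and $Z^{2a,\varepsilon'}$, for a suitable $\varepsilon'\sim\varepsilon/2$, are at total variation distance $\preceq a\varepsilon^2$. Take $\varepsilon$ from (4) and $a=\alpha\varepsilon^{2-r}\lambda^{-K}$. Then $na\varepsilon^2=\lambda^{-K}$, and the values of $D$ differ by $a=n^{-\gamma}\lambda^{-K}$.

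The full records of $W$ and $\sqrt{1-a}\,W$ have squared Hellinger distance $\preceq a^2$. Take $a=n^{-1/2}\lambda^{-K}$.

The untimed records of $W$ and $Z^{a,\varepsilon}$ have squared Hellinger distance $\preceq a^2\varepsilon^2$. Take $\varepsilon=n^{-(r-1)/(6-2r)}$ and $a=\alpha\varepsilon^{2-r}\lambda^{-K}$. Then $na^2\varepsilon^2=\lambda^{-2K}$ and $a=n^{-(2-r)/(3-r)}\lambda^{-K}$. ∎

**Example 1.** For $r=5/4$, closes give the exponent $3/8$. The highs and lows of the bridges give at most $3/7$. One high and its time give $1/2$.

## 5 Time-high estimator for the original process

In this section the high, the low and their times are those of $Z$ itself.

**Theorem 5.1.** *For $r<3/2$, there is an estimator based on $(t_H,H,C)$ that satisfies (10). For $r>3/2$, even the record $(t_H,t_L,H,L,C)$ has $n^{-3(2-r)/(6-2r)}\preceq\mathcal E_n$, so the error $n^{-1/2}$ is unattainable.*

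***Proof.*** Use the variables $t=t_H$, $x=H$ and $y=H-C$. By Lemma A.1 with slope zero, their pdf is $2u_+(t,x)u_-(1-t,y)$. Lemma A.2 holds with the same proof, for $F$ supported in $x,y\preceq1$ and invariant under $(t,x,y)\mapsto(1-t,y,x)$. The one-jump pdf becomes
$$2\,[J_t(x,\xi)f_{1-t}(y)+f_t(x)J_{1-t}(y,-\xi)].$$
The statistic $S=x^2/t+y^2/(1-t)\ge C^2$ again has law $\sigma^2\chi_4^2$ for $Z=\sigma W$.

Define $B_v$, $G_v$ and $\Gamma_v$ as before, with $\varepsilon=n^{-1/2}$, and put
$$R_v=\mathbf 1_{x,y\le4\lambda}\,[R_v^0(t,x)+R_v^0(1-t,y)],\qquad R_v^0(t,x)=\frac\pi4\,\frac{\Gamma_v(x)}{\eta\,t\,x}\,w\Big(\frac{\sqrt t}{\eta x}\Big).$$
In the proof of Lemma 3.1, the mixture now consists of functions $u^4e^{-Qu^2/2}$ with $Q\ge0$, so (7)–(9) remain valid. Since $\int f_{1-t}(y)\,dy=(2\pi(1-t))^{-1/2}$, the same change of variables gives the response of $R_v$, up to a negligible term, as
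$$\frac{\sqrt{2\pi}}2\int_{|z|\le\lambda^2}\omega(z)\int w(s)\,\frac{\Gamma_v(x)(1-t)^{-1/2}}{1-\sigma\eta sz}\,ds\,dz.$$
This differs from $G_v(\xi)$ by $\preceq1/n$, so Lemma 3.1 holds.

On a box, now $|R_v^0|\preceq\eta^{-3}h_0^{-1}$, the integral of $|U_+U_-|$ is $\preceq\theta_+\theta_-\eta h_0$, and the probability is $\preceq\alpha h_0^{3-r}$. Thus the average bias is $\preceq\eta^{-2}\alpha^2+\alpha n^{-1/4}$, and $\mathrm ER_v^2\preceq\eta^{-6}n^{r-3/2}$. For $r<3/2$ and large $m$, these are $o(n^{-1/2})$ and $o(1)$ respectively, and (10) follows as before.

By Lemma C.1, the records of $W$ and $Z^{a,\varepsilon}$ are at total variation distance $\preceq a\varepsilon$. The choice $\varepsilon=n^{-r/(6-2r)}$, $a=\alpha\varepsilon^{2-r}\lambda^{-K}$ gives $na\varepsilon=\lambda^{-K}$ and proves the lower bound. ∎

**Remark 2.** The time of the high of a Gaussian bridge is uniform, whereas that of the ordinary high has the arcsine law. The ordinary high therefore falls near an end of the step more often, and exposes more jumps. For $4/3<r<3/2$, this reverses the ranking of the two records that holds for continuous prices.

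## 6 Conclusion

Occurrence times move the critical jump index for estimation with error $n^{-1/2}$ from $1$ to $4/3$ for the bridge, and to $3/2$ for the original process. We have not determined the exact orders at these critical values, nor the exponent for the ordinary high when $r>3/2$.

The results are asymptotic, and we have not studied the estimator (6) in finite samples. The model excludes microstructure noise. It also excludes jumps that react to the price within a step, which are known to worsen the rate for equally spaced prices (Liu, 2026).

## Appendix A. Joint pdf of the high and its time for a process with jumps

### A.1 Factorization

By rescaling we take $\sigma=1$. For functions of $(t,x)\in(0,\infty)^2$, convolution is in both variables, $\exp$ is the convolution exponential, and $1$ is the unit mass at the origin. Put $\|U\|_T=\int_0^T\!\int|U|\,dx\,dt$, and write $\|U\|$ when $T=1$. The norms $|\cdot|_1$ and $|\cdot|_\infty$ refer to one space variable.

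We say that $U$ *has order* $\theta$ if, for $t,T\le1$,
$$|U(t,x)|\preceq\theta\,x\,t^{-3/2},\qquad\int_0^1|U(t,x)|\,dt\preceq\theta,\qquad\|U\|_T\preceq\theta\sqrt T.\tag{A.1}$$
We say that $\rho$ is *$\theta$-small* if $\|\rho\|\preceq\theta$ and $|\rho(t,x)|\preceq\theta t^{-3/2}$ for $t\le1$.

For a slope $|c|\preceq1$, put $k_\pm(t,x)=x\,g_t(ct\pm x)/t$. These are first-passage densities in $t$, and they have order 1. We use two elementary facts.

* If $\rho$ is $\theta$-small, then $k_\pm*\rho$ has order $\theta$. For the pointwise bound, split according to which factor carries at least half of the time, and use $\int_0^x\!\int_0^1k_\pm\,dt\,dx'\le x$.
* If $\delta$ is $\theta$-small and $\theta$ is at most a negative power of $n$, then $\exp\delta-1$ is $\theta$-small and $\exp\delta-1-\delta$ is $\theta^2$-small. Indeed, in $\delta^{*j}$ some factor carries time at least $t/j$.

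Let $p_t$ be the pdf of $Z(t)$, and let $\mathcal A$ be the forward generator of $Z-W$:
$$\mathcal Ag(y)=-b^{(s)}g'(y)+\int\big[g(y-\xi)-g(y)+\xi g'(y)\mathbf 1_{|\xi|\le s}\big]\,\nu(d\xi).$$
Define
$$\delta_\pm(t,x)=t^{-1}(p_t-g_t)(ct\pm x),\qquad\delta^1_\pm(t,x)=\mathcal Ag_t(ct\pm x),\qquad u_\pm=k_\pm*\exp\delta_\pm.$$

**Lemma A.1.**

*(a) We have $|p_t-g_t|_1\lesssim\alpha t^{1-r/2}$ and $\|u_\pm-k_\pm\|_T\preceq\alpha T^{(3-r)/2}$. The function $k_\pm*\delta^1_\pm$ has order $\alpha$, and $u_\pm-k_\pm-k_\pm*\delta^1_\pm$ has order $\alpha^2$.*

*(b) Consider $Z(t)-ct$ on $[0,\ell]$, with $\ell\le1$. The time of its maximum, the maximum, and the maximum minus the final value have joint pdf*
$$\varphi(t,x,y)=2u_+(t,x)\,u_-(\ell-t,y).\tag{A.2}$$

*(c) The pdf of the time-high record at $(t,h,c)$ is $2u_+(t,h)u_-(1-t,h)$, computed with slope $c$.*

The product form (A.2) is known; see Chaumont (2013, Theorem 6). We need its factors expressed relative to the Gaussian ones.

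***Proof.*** (a) Taking $s=\sqrt t$ in (1) gives $|\mathcal Ag_t|_1\lesssim\alpha t^{-r/2}$. We have $p_t=e^{t\mathcal A}g_t$, where the semigroup is contractive, and $\mathcal A^2g_t=\mathcal Ag_{t/2}*\mathcal Ag_{t/2}$. Hence
$$|p_t-g_t|_1\lesssim\alpha t^{1-r/2},\qquad|p_t-g_t-t\mathcal Ag_t|_1\lesssim\alpha^2t^{2-r}.$$
Factoring out $g_{t/2}$ gives the same bounds in $|\cdot|_\infty$ with an extra factor $t^{-1/2}$. So $\delta_\pm$ is $\alpha$-small, $\|\delta_\pm\|_T\lesssim\alpha T^{1-r/2}$, and $\delta_\pm-\delta_\pm^1$ is $\alpha^2$-small. The two facts above give (a).

(b) Replace $\ell$ by an independent exponential time of rate $\kappa$. Consider the pairs (time of the maximum, maximum) and (remaining time, maximum minus final value). By the Wiener–Hopf factorization (Bertoin, 1996, Theorem VI.5), they are independent and infinitely divisible, without drift, with Lévy densities $t^{-1}e^{-\kappa t}p_t(ct\pm x)$.

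Divide their joint Laplace transform by that for $W$, whose pdf at a fixed time is the classical $2k_+k_-$. The normalizing terms cancel, because $\int(\delta_++\delta_-)\,dx=0$ for each $t$. The quotient is the transform of $\exp\delta_+\otimes\exp\delta_-$, discounted at rate $\kappa$. This proves (A.2) for almost every $\ell$.

For $t>0$, the function $u_\pm-k_\pm$ is locally a sum of convolutions of bounded with integrable functions, so $u_\pm$ is continuous. The law of the triple is weakly continuous in $\ell$. Hence (A.2) holds for every $\ell$.

(c) Given $Z-W$, the bridge $Y$ is independent of $C$, and $C$ is Gaussian. So the law of $Y$ given $C=c'$ is continuous in $c'$ in total variation. Disintegrate (A.2), with $\ell=1$, along $x-y=c'-c$. Since $Z(t)-ct=Y(t)+(c'-c)t$ on $\{C=c'\}$, letting $c'\to c$ gives (c). ∎

### A.2 First-order expansion

**Lemma A.2.** *Let $F$ be bounded, symmetric and supported in $h,|c|\preceq1$. Suppose that, uniformly in $c$,*
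$$\iint|F(t,h,c)\,U_+(t,h)\,U_-(1-t,h)|\,dh\,dt\preceq N\theta_+\theta_-$$
*whenever $U_\pm$ have orders $\theta_\pm$. (This always holds with $N=\sup|F|$.) Then*
$$\Big|\mathrm EF-\mathcal M_F(0)-\int[\mathcal M_F(\xi)-\mathcal M_F(0)]\,\nu(d\xi)\Big|\preceq N\alpha^2,$$
*and $|\mathcal M_F(\xi)-\mathcal M_F(0)|\preceq N\xi^2\ln(e/|\xi|)$ for $|\xi|\le1$.*

***Proof.*** For a function $e_t(y)$, put $e_\pm(t,x)=e_t(ct\pm x)$ and
$$\mathcal Te=2(k_+*e_+)(t,h)\,k_-(1-t,h)+2k_+(t,h)\,(k_-*e_-)(1-t,h).$$
By Lemma A.1, $\mathrm EF$ differs from $\int F\,[\varphi_0+\mathcal T(\mathcal Ag)]$ by $\preceq N\alpha^2$.

We have $k_\pm(t,x)=f_t(x)e^{\mp cx-c^2t/2}$ and $\int_0^tg_s(z)f_{t-s}(x)\,ds=g_t(|z|+x)$. These identities give $\mathcal T(g(\cdot-\xi))=\varphi_\xi$, with $\varphi_\xi$ as in (2). The function $\mathcal T(g')$ is antisymmetric, so $\int F\,\mathcal T(g')=0$.

For $|\xi|\le1$, the function $e_t=g_t(\cdot-\xi)-g_t+\xi g_t'$ satisfies
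$$|e_t|_1\lesssim\min\{\xi^2/t,\ |\xi|/\sqrt t\},\qquad|e_t|_\infty\lesssim\xi^2t^{-3/2}.$$
So $e_\pm$ is $\xi^2\ln(e/|\xi|)$-small. This proves the second assertion. It also justifies exchanging $\mathcal T$ with the integral in $\mathcal A$, which proves the first. ∎

Apply this expansion to $W$ plus Poisson jumps of a fixed size $\xi$, at a rate proportional to $\alpha$. Comparing first-order terms identifies $\varphi_\xi$ as the one-jump pdf of Section 2.2.

## Appendix B. Test processes on a short interval

Put $M=\lceil\lambda^6\rceil$ and $\ell=1/M$, and let $|c|\le\lambda$. We consider the pdf (A.2) on $x,y\le3\lambda$. A bar denotes integration over $t$, and the superscript $W$ refers to the Wiener process.

**Lemma B.1.** *The pdf $\varphi$ of $Z^{a,\varepsilon}$ differs negligibly in $L^1$ from a function $\tilde\varphi=\tilde\varphi^{a,\varepsilon}$ with the following properties.*

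*(i) $\int|\tilde\varphi-\varphi^W|\preceq a\varepsilon$.*

*(ii) There is $\varepsilon'\sim\varepsilon/2$, independent of $c$, such that $\int(x\wedge y)\,|\tilde\varphi^{a,\varepsilon}-\tilde\varphi^{2a,\varepsilon'}|\preceq a\varepsilon^2$.*

*(iii) $\big|\bar{\tilde\varphi}(x,y)/\bar\varphi^W(x,y)-1\big|\preceq a\varepsilon/(\varepsilon+x\wedge y)$.*

***Proof.*** *Step 1: transition densities.* We have
$$\partial_ap_t(y)=\frac t2\Big[\frac{p_t(y+\varepsilon)-2p_t(y)+p_t(y-\varepsilon)}{\varepsilon^2}-p_t''(y)\Big].$$
Up to a constant, the bracket is bounded by an average of $|p_t''|$ over shifts of size at most $\varepsilon$. It is also bounded by such an average of $\varepsilon^2|p_t''''|$.

Put the derivatives on the Gaussian factor of $p_t$. For $|\vartheta|\preceq1$ and $t\le1$, we have $\mathrm Ee^{\vartheta Z(t)-\vartheta^2t/2}=1+o(1)$. Hence $d_t(y)=e^{\vartheta y-\vartheta^2t/2}(p_t-g_t)(y)$ satisfies
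$$\int\Big(1+\frac{y^2}{t+\varepsilon^2}\Big)|d_t(y)|\,dy+\sqrt t\,|d_t|_\infty\preceq\frac{a\varepsilon^2}{t+\varepsilon^2}.\tag{B.1}$$

The Gaussian variance is now $1-a$, so $t^{-1}(p_t-g_t)$ is not integrable at $t=0$. We cut it at $t_0=e^{-\lambda^2}$ and define
$$\delta^0_\pm=t^{-1}(p_t-g_t)(ct\pm x)\,\mathbf 1_{t_0<t\le1},\qquad\mu_\pm=e^{-\int\delta^0_\pm}\exp\delta^0_\pm.$$
By (B.1), the signed measure $\mu_\pm$ has total mass one and satisfies
$$\int d|\mu_\pm-1|\preceq a,\qquad\int(t+x^2)\,d|\mu_\pm|\preceq a\varepsilon^2,\qquad|\mu_\pm(t,x)|\preceq a\varepsilon^2t^{-5/2}\quad(t>0).\tag{B.2}$$
In particular, $\int x\,d|\mu_\pm|\preceq a\varepsilon$. We set
$$\tilde u_\pm=k_\pm*\mu_\pm,\qquad\tilde\varphi=2\tilde u_+(t,x)\,\tilde u_-(\ell-t,y).$$
The functions $\tilde u_\pm$ have order 1.

*Step 2: shifts of $k$.* Extend $k=k_\pm$ by zero. For $i=0,1$ and $2j+l\le2$,
$$\int x^i\,|\partial_t^j\partial_x^lk|\,dx\preceq t^{(i-1-2j-l)/2}.$$
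For $l=2$ this includes the point mass at $x=0$.

For a shift $(s,z)$, let $k^{s,z}(t,x)=k(t-s,x-z)$ and $e^{s,z}=k^{s,z}-k+z\partial_xk$. Take any $\varrho\ge\max\{s+z^2,t_0\}$. Use Taylor's formula for $t\ge2\varrho$ and the triangle inequality for $t<2\varrho$. This gives
$$\|k^{s,z}-k\|\preceq\sqrt\varrho,\qquad\|x\,e^{s,z}\|\preceq\varrho,\qquad\int|e^{s,z}(t,x)|\,dx\preceq\varrho\,t^{-3/2}\quad(t\ge2\varrho).\tag{B.3}$$

*Step 3: the cut is harmless.* Lemma A.1, applied to $Z/\sqrt{1-a}$, gives $\varphi=2u_+u_-$. Each $u_\pm$ has order 1 and is a rescaled $k_\pm$ convolved with a measure of bounded total variation.

Let $\pi^Z_\pm$ be the driftless infinitely divisible law with Lévy density $t^{-1}p_t(ct\pm x)\mathbf 1_{t\le t_0}$, and define $\pi^W_\pm$ likewise. The comparison of Laplace transforms in Lemma A.1(b) gives, on $t\le1$,
$$u_\pm*\pi^W_\pm=K_\pm\,\tilde u_\pm*\pi_\pm^Z,\qquad K_+K_-=1.$$
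Comparing masses shows that $K_\pm\preceq1$, so we may absorb these constants into $u_\pm$.

The laws $\pi_\pm$ have means $\preceq\sqrt{t_0}$. By (B.3), $\|u_\pm-\tilde u_\pm\|$ is therefore negligible. To pass to the product, separate the region where the time argument of the other factor is below $n^{-p}$. By (A.1), this region contributes $\preceq n^{-p/2}$, and the rest is negligible. Since $p$ is arbitrary, $\varphi-\tilde\varphi$ is negligible in $L^1$.

*Step 4: matching the first moments.* We have
$$\int x\,d\mu_\pm=\int_{t_0}^1\Big(\mathrm E[\pm(Z(t)-ct)]^+-\mathrm E[\pm(W(t)-ct)]^+\Big)\frac{dt}t.$$
By (B.1), replacing $c$ by 0 changes this by $\preceq a\varepsilon^2$.

Recall that $\mathrm E|V|=\frac2\pi\int_0^\infty(1-\mathrm E\cos uV)\,u^{-2}du$. This gives $\big|\mathrm E|Z(t)|-\mathrm E|W(t)|\big|\lesssim a\varepsilon^2t^{-1/2}$, so the range of $t$ may be extended to $(0,\infty)$ at the same cost. Frullani's integral then yields
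$$\Big|\int x\,d\mu_\pm+\varepsilon I(a)\Big|\preceq a\varepsilon^2,\qquad I(a)=-\frac1\pi\int_0^\infty\ln\Big(1-a+2a\,\frac{1-\cos u}{u^2}\Big)\frac{du}{u^2}.$$
This is the analogue of Siegmund's (1979) correction to the maximum of a random walk. As $a\to0$, the ratio $I(a)/a$ has a positive finite limit. We choose $\varepsilon'=\varepsilon I(a)/I(2a)$, which makes the two corrections equal.

*Step 5: proof of (i) and (ii).* Let $\Lambda$ be $\mu_\pm-1$ for (i), and the difference of the two measures $\mu_\pm$ for (ii). It has mass zero. With $\varrho=\varepsilon^2+s+z^2$, we have $\int\varrho\,d|\Lambda|\preceq a\varepsilon^2$. Its first moment $\bar z=\int z\,d\Lambda$ is $\preceq a\varepsilon$ in absolute value in case (i), and $\preceq a\varepsilon^2$ in case (ii). Now
$$k*\Lambda=\int(k^{s,z}-k)\,d\Lambda=\int e^{s,z}\,d\Lambda-\bar z\,\partial_xk.$$
By (B.3),
$$\|k*\Lambda\|\preceq a\varepsilon,\qquad\|x\,(k*\Lambda)\|+\sup_{\ell/2\le t\le\ell}\int_0^{3\lambda}|k*\Lambda|\,dx\preceq a\varepsilon^2+|\bar z|.\tag{B.4}$$
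For the supremum, the shifts with $\varrho>t/2$ are bounded termwise. They have mass $\preceq a\varepsilon^2$, and for $k^{s,z}$ with $s>t/2$ we use the density bound in (B.2).

By symmetry it suffices to integrate over $t\le\ell/2$. The difference of the products consists of two terms. In the first, $k_+*\Lambda$ is multiplied by a factor $\preceq1$ at time $\ell-t$. In the second, a factor of norm $\preceq1$ is multiplied by $k_-*\Lambda$ at time $\ell-t\ge\ell/2$. Thus (B.4) gives (i) and (ii).

*Step 6: proof of (iii).* We have $\bar\varphi^W=2f_\ell(x+y)e^{-c(x-y)-c^2\ell/2}$. Put $\vartheta_0=(x+y)/\ell$ and
$$d\hat\mu_\pm(s,z)=e^{(\vartheta_0\pm c)z-(\vartheta_0^2-c^2)s/2}\,d\mu_\pm(s,z).$$
By (B.1) with $\vartheta=c\pm\vartheta_0$, these measures also satisfy (B.2). The inequality $|e^u-1|\le|u|(1+e^u)$ shows that their masses differ from 1 by $\preceq a\varepsilon$.

Write $s=s_++s_-$ and $z=z_++z_-$. Completing the square gives $\bar{\tilde\varphi}/\bar\varphi^W=\iint\Xi\,d\hat\mu_+\,d\hat\mu_-$, where
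$$\Xi=\mathbf 1_{z_+<x,\ z_-<y,\ s<\ell}\ \frac{x+y-z}{x+y}\Big(\frac\ell{\ell-s}\Big)^{3/2}\exp\Big(-\frac{(\vartheta_0s-z)^2}{2(\ell-s)}\Big).$$
For $s\le\ell/2$, we have $|\Xi-1|\preceq\min\{1,(s+z)/(x\wedge y)\}$. Its integral is $\preceq\min\{a,\ a\varepsilon/(x\wedge y)\}$.

The region $s>\ell/2$ has mass $\preceq a\varepsilon^2$. On it, say $s_+>\ell/4$, the density of $\hat\mu_+$ is $\preceq a\varepsilon^2$. Also $\iint\Xi\,ds_+dz_+\preceq x/(x+y)$, because a first-passage density integrates to at most 1. So this region contributes $\preceq a\varepsilon^2$, and (iii) follows. ∎

## Appendix C. Joint law of the high, the low and their times

**Lemma C.1.**

*(a) The full records of $Z^{a,\varepsilon}$ and $Z^{2a,\varepsilon'}$ are at total variation distance $\preceq a\varepsilon^2$.*

*(b) The untimed records of $Z^{a,\varepsilon}$ and $W$ have squared Hellinger distance $\preceq a^2\varepsilon^2$.*

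*(c) The full records of $\sqrt{1-a}\,W$ and $W$ have squared Hellinger distance $\preceq a^2$.*

*(d) The ordinary records $(t_H,t_L,H,L,C)$ of $Z^{a,\varepsilon}$ and $W$ are at total variation distance $\preceq a\varepsilon$.*

***Proof.*** *Reduction to one barrier per cell.* Divide $[0,1]$ into $M$ cells of length $\ell$. Add to the record the values $y_j=Y(j\ell)$ and the indices of the cells that contain the extremes. This can only increase the distances. Since $y_0=y_M=0$, we regard the cells as forming a cycle.

Outside an event of negligible probability, the following hold:

* $|C|,H,|L|\le\lambda$;
* $Y$ oscillates by at most $2\lambda^{-2}$ on each cell;
* $\max y_j-\min y_j\ge1/\lambda$.

The first two follow from the exponential maximal inequality. For the third, condition on the jumps and bound the Gaussian pdf of about $\lambda^2/100$ nearly equally spaced values $y_j$ by its maximum.

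Call cell $j$ *upper* if $y_{j-1}$ exceeds the midrange of the grid values, and *lower* otherwise. On the event above, the cell of the high and its two neighbours are upper, and the cell of the low and its two neighbours are lower. With negligible error, we may therefore compute $H$ from the upper cells only and $L$ from the lower cells only. We also restrict attention to records compatible with that event.

Given $C=c$ and the grid values, the cells are independent. The pdf of the enlarged record is thus a product of $M$ factors. For an upper cell put $x=H-y_{j-1}$ and $y=H-y_j$. Its factor is $\varphi(t,x,y)$ if it contains the high, and otherwise
$$q(x,y)=\int_0^{x\wedge y}\bar\varphi(x-z,y-z)\,dz=p_\ell(c\ell+x-y)-\int_0^\infty\bar\varphi(x+z,y+z)\,dz.\tag{C.1}$$
Lower cells have the same factors, with slope $-c$ and distances measured from $L$. By (A.1) and (C.1),
$$\bar\varphi\preceq1,\qquad q\preceq x\wedge y,\qquad q\le p_\ell(c\ell+x-y).$$

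(a) Let $\Delta$ denote the difference between the two processes. Lemma B.1(ii) gives $\int(x\wedge y)|\Delta\varphi|\preceq a\varepsilon^2$. The second form in (C.1), together with (B.1), then gives $\iint|\Delta q|\preceq a\varepsilon^2$.

Telescope the difference of the products, and sum over the cells of the two extremes. There are $\preceq1$ terms, each with one differenced factor. We bound the other factors in each term as follows.

* If the differenced cell contains an extreme, its two neighbours are factors $q$ with the same barrier. Their product is $\preceq xy\preceq x\wedge y$. Otherwise we bound the two neighbours by $\preceq1$.
* Any other cell containing an extreme gives $\bar\varphi\preceq1$ after integration over its time.
* The remaining factors are at most $p_\ell$. They form a bounded number of chains, and are integrated out one after another.

This leaves a bounded number of free variables, each ranging over an interval of length $\preceq1$. Every term is therefore $\preceq a\varepsilon^2$.

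(b) The cells of the extremes now have factors $\bar\varphi$. Define $\tilde q$ from $\tilde\varphi$ by the first form in (C.1). Then $\tilde q/q^W$ is an average of the ratios in Lemma B.1(iii) over $z'=x\wedge y-z\in(0,x\wedge y)$, with weight proportional to $f_\ell(|x-y|+2z')$.

The normalized weight is $\preceq1/(x\wedge y)$. To see this, bound its normalizing integral below by the part where $z'\le\lambda^{-K}(x\wedge y)$, on which the Gaussian factor is nearly constant. Hence $\tilde q/q^W$ also satisfies the bound (iii).

By the telescoping in (a), replacing $\bar\varphi$ and $q$ with $\bar{\tilde\varphi}$ and $\tilde q$ changes the product negligibly in $L^1$. The ratio of the new product to the Wiener one differs from 1 by
$$\preceq\sum_j\Big(\frac{a\varepsilon}{\varepsilon+H-y_j}+\frac{a\varepsilon}{\varepsilon+y_j-L}\Big).$$
By cyclic invariance of the Brownian bridge, each $H-y_j$ and each $y_j-L$ has pdf $4xe^{-2x^2}$. The mean square of this bound is therefore $\preceq a^2\varepsilon^2$, which proves (b).

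(c) For $W$, the factors are $2k_+k_-$ and $g_\ell(c\ell+x-y)(1-e^{-2xy/\ell})$. Outside an event of negligible probability, $x^2/t+y^2/(\ell-t)\le\lambda^2$ in the cells of the extremes. Changing the variance by $a$ then changes the logarithm of each factor by $\preceq a$, and (c) follows.

(d) Make the same reduction with $Z$ in place of $Y$ and with slope zero. Add to the record the maximum and its time in every upper cell, and the minimum and its time in every lower cell. All factors are now of type $\varphi$. Telescoping and Lemma B.1(i) give (d). ∎

## References

Bertoin, J. (1996). *Lévy Processes.* Cambridge University Press.

Chaumont, L. (2013). On the law of the supremum of Lévy processes. *Annals of Probability* 41, 1191–1217.

Christensen, K. and M. Podolskij (2012). Asymptotic theory of range-based multipower variation. *Journal of Financial Econometrics* 10, 417–456.

Jacod, J. and M. Reiß (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Annals of Statistics* 42, 1131–1144.

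Jacod, J. and V. Todorov (2014). Efficient estimation of integrated volatility in presence of infinite variation jumps. *Annals of Statistics* 42, 1029–1069.

Klößner, S. (2008). Estimating volatility using intradaily highs and lows. Working paper, Saarland University.

Liu, Y. (2026). Volatility of volatility and leverage under infinite-variation jumps: a square-root law. arXiv:2612.00542.

Saichev, A. and D. Sornette (2011). Time-bridge estimators of integrated variance. arXiv:1108.2611.

Siegmund, D. (1979). Corrected diffusion approximations in certain random walk problems. *Advances in Applied Probability* 11, 701–719.
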